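# THE MODULUS OF CONTINUITY DETERMINES THE EXACT MINIMAX RISK OVER ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

For estimating a linear functional over an ellipsoid in Gaussian noise, the modulus of continuity is shown to determine the minimax risk exactly, at every noise level and for every loss. If the modulus is regular with exponent $0<r<1$, the ratio of the minimax to the minimax affine mean squared error converges to a constant depending only on $r$. Subproblems of dimension $k$ and functions of $k$ ridge estimators give the minimax mean squared error within a factor $1+Ce^{-c\sqrt k}$, with absolute constants. For a regular modulus, one estimator can be asymptotically minimax for two radii of the ellipsoid if and only if $r=0$ or $r=1$.

*Key words and phrases.* Adaptation, comparison of experiments, linear functionals, modulus of continuity, regular variation, sharp constants.

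## 1. Introduction

Consider a Gaussian observation

$$Y=Kf+\sigma W,\qquad f\in\mathcal F=\{f:Q(f)\le 1\},\tag{1}$$

where $K$ is a known linear map into a separable real Hilbert space $H$, $W$ is white noise on $H$, and $Q$ is a nonnegative quadratic form. This covers the white noise model, fixed design Gaussian regression and linear inverse problems, with $\mathcal F$ an $L_2$ Sobolev ball or a ball in a reproducing kernel Hilbert space. The modulus of continuity of a linear functional $L$ is

$$\omega(\varepsilon)=\sup\{|Lf-Lg|:\|Kf-Kg\|\le\varepsilon,\ f,g\in\mathcal F\}.$$

Let $R_N^\star(\sigma)$ be the minimax mean squared error for estimating $Lf$, and $R_A^\star(\sigma)$ its analogue for affine estimators. By the work of Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994),

$$R_A^\star(\sigma)=\sup_{\varepsilon>0}\frac{\sigma^2\omega^2(\varepsilon)}{4\sigma^2+\varepsilon^2},\qquad R_N^\star(\sigma)\le R_A^\star(\sigma)\le1.25\,R_N^\star(\sigma).\tag{2}$$

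Cai and Low (2003) call the modulus *regular with exponent* $r\in[0,1]$ if $\omega(C\varepsilon)/\omega(\varepsilon)\to C^r$ as $\varepsilon\to0$, for all $C>0$. They evaluated the supremum in (2) for such a concave $\omega$: with $0^0=1$,

$$R_A^\star(\sigma)=\tfrac14r^r(1-r)^{1-r}\omega^2(2\sigma)(1+o(1)).\tag{3}$$

They also showed that $R_N^\star/R_A^\star\to1$ when $r=0$ or $r=1$, and gave an example with $r=0$ in which one estimator attains the exact minimax risk over many classes.

The usual nonparametric problems have $0<r<1$. Here nonlinear estimators can improve on affine ones even in the limit [Sacks and Strawderman (1982)], in contrast to global estimation over ellipsoids [Pinsker (1980)]. The inequalities in (2) do not say whether $R_N^\star/R_A^\star$ converges, or which features of $K$, $Q$ and $L$ govern it. The general theories of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) also locate the risk only within constant factors. Sharp constants are known for adaptation to unknown smoothness [Tsybakov (1998), Klemelä and Tsybakov (2001)], but they concern a rate with an extra logarithm.

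We show that for ellipsoids the modulus is a complete description of the problem. One problem has a smaller modulus than another exactly when it can be converted into a subproblem of the other by randomizing the data (Theorem 1). The same holds for vector-valued and function-valued targets, when the moduli of all their linear functionals are compared. For scalar targets, the operator statement behind this is the dual form of Ameur's (2003) theorem on Hilbert couples. We give a short proof of a different kind, which covers general targets.

Three further results are built on this comparison. Theorem 2 shows that a regular modulus with $0<r<1$ gives $R_N^\star/R_A^\star\to\kappa(r)$, with one function $\kappa$ for all $K$, $Q$ and $L$. Theorem 3 replaces the factor 1.25, which comes from one-dimensional subproblems, by $1+Ce^{-c\sqrt k}$ using $k$-dimensional ones. It needs no regularity and no asymptotics. These results are in Section 2. Section 3 gives examples and Theorem 4, which shows that for regular moduli, adaptation to the radius is free exactly when $r=0$ or $r=1$.

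All of the results concern ellipsoids and Gaussian noise. We make no claim for other convex classes, such as Hölder balls. The constant $\kappa(r)$ is obtained as a limit of explicit finite-dimensional minimax risks, with an error bound, and not in closed form.

## 2. Minimax theory

Write $P(f)=\|Kf\|^2$, and let $P(f,g)$ and $Q(f,g)$ be the bilinear forms of $P$ and $Q$. A *problem* is a quadruple $(V,K,Q,L)$ in which $V$ is a separable real Hilbert space with squared norm $P+Q$, and $L$ is continuous on $V$. Continuity of $L$ is equivalent to finiteness of $\omega$. The data are $Y(h)=\langle Kf,h\rangle+\sigma W(h)$, $h\in H$. Procedures may be randomized. For convex losses, Jensen's inequality removes the randomization.

DEFINITION 1. For $t>0$ put $N_t=Q+P/t$. The *profile* of the problem is

$$\Phi(t)=\sup\{(Lf)^2:N_t(f)\le1\}.$$

By symmetry, $\omega(\varepsilon)=2\sup\{|Lf|:Q(f)\le1,\ P(f)\le\varepsilon^2/4\}$. Homogeneity then gives

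$$\Phi(t)=\sup_{\varepsilon>0}\frac{t\,\omega^2(\varepsilon)}{4t+\varepsilon^2},\qquad\text{so that}\qquad\Phi(\sigma^2)=R_A^\star(\sigma).\tag{4}$$

Write $Q(f)=\langle Sf,f\rangle_V$ and $Lf=\langle l,f\rangle_V$, and let $\mu$ be the spectral measure of $S$ at $l$. Then

$$\Phi(t)=\int_{[0,1]}\phi_s(t)\,\mu(ds),\qquad\phi_s(t)=\frac{t}{st+1-s},\qquad\mu[0,1]=\Phi(1).\tag{5}$$

Thus $\Phi$ is concave and nondecreasing, and $\Phi(t)/t$ is nonincreasing. Every finite measure $\mu$ occurs: take $V=L_2(\mu)$, $Kf=\sqrt{1-s}\,f$, $Q(f)=\int sf^2d\mu$ and $Lf=\int f\,d\mu$.

Two rules will be used repeatedly. In a direct sum of problems the data are independent, the forms and the functionals are added, and so the profiles add. Also, replacing $K$ by $K/\sigma$ and $Q$ by $Q/M^2$ turns estimation over $M\mathcal F$ at noise level $\sigma$ into a problem at noise level 1 with profile

$$t\mapsto M^2\Phi(\sigma^2t/M^2).\tag{6}$$

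Let $\mathbb P_f$ be the law of $Y$, and put $R(\delta,f)=E_f(\delta-Lf)^2$. We record some standard facts.

LEMMA 1. *Fix a problem, a noise level and $g\in V$.*

(a) *A sequence of estimators with bounded risk at $g$ has a subsequence converging weakly in $L_2(\mathbb P_g)$. If $\delta_j\to\delta$ in this sense, then $R(\delta,f)\le\liminf_jR(\delta_j,f)$ for every $f$.*

(b) *The map $f\mapsto R(\delta,f)$ is lower semicontinuous on $V$.*

(c) *A minimax estimator exists, and $R_N^\star$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal F$.*

PROOF. The laws $\mathbb P_f$ are mutually absolutely continuous. By Fatou's lemma the convex map $\delta\mapsto R(\delta,f)$ is lower semicontinuous on $L_2(\mathbb P_g)$, and hence weakly so. This gives (a). The likelihood ratios are continuous in probability as functions of $f$, so Fatou's lemma also gives (b).

For (c), the sets $\{\delta:R(\delta,f)\le c\}$ are weakly closed in $L_2(\mathbb P_0)$, and the set with $f=0$ is weakly compact. Hence the minimax risk is attained and is the supremum of the minimax risks of finite subsets. Now apply the minimax theorem for finite parameter sets. □

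### 2.1. *The modulus and comparison of problems*

In this subsection only, $L$ may be a bounded linear map into a normed space $\mathcal X$. For $u\in\mathcal X^*$, let $\omega(\varepsilon;u)$ and $\Phi(t;u)$ be the modulus and the profile of $u\circ L$.

THEOREM 1. *For two problems $(V_i,K_i,Q_i,L_i)$ with targets in the same space $\mathcal X$, and any $\sigma>0$, the following are equivalent.*

(i) *$\omega_1(\varepsilon;u)\le\omega_2(\varepsilon;u)$ for all $\varepsilon>0$ and $u\in\mathcal X^*$.*

(ii) *$\Phi_1(t;u)\le\Phi_2(t;u)$ for all $t>0$ and $u\in\mathcal X^*$.*

(iii) *There is a linear map $T:V_1\to V_2$ such that, for all $f$,*

$$L_2Tf=L_1f,\qquad Q_2(Tf)\le Q_1(f),\qquad P_2(Tf)\le P_1(f).$$

(iv) *There are a map $T:\mathcal F_1\to\mathcal F_2$ with $L_2Tf=L_1f$ and a single Markov kernel which, for every $f\in\mathcal F_1$, carries the law of $Y_1$ under $f$ to the law of $Y_2$ under $Tf$.*

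PROOF. By (4), (i) implies (ii).

Assume (ii). The set $\{L_if:N_{i,t}(f)\le1\}$ is convex and weakly compact, with support function $\Phi_i(t;u)^{1/2}$. By the Hahn–Banach theorem the set with $i=1$ lies inside the set with $i=2$. Hence, for each $t>0$ and $f\in V_1$, there is $g\in V_2$ with

$$L_2g=L_1f,\qquad N_{2,t}(g)\le N_{1,t}(f).\tag{7}$$

We must choose $g$ linearly in $f$ and independently of $t$.

Let $E\subset V_1$ be a finite-dimensional subspace, and identify quadratic forms on $E$ with symmetric matrices in an orthonormal basis. Let $\mathcal C$ be the set of pairs $(A,B)$ such that

$$A\succeq Q_2\circ T,\qquad B\succeq P_2\circ T$$

for some linear $T:E\to V_2$ with $L_2T=L_1$ on $E$. Applying (7) to a basis shows that $\mathcal C$ is nonempty. It is convex because $Q_2$ and $P_2$ are convex functions. We claim that the restriction of $(Q_1,P_1)$ to $E$ lies in the closure of $\mathcal C$.

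Otherwise there are symmetric matrices $G,G'$ with

$$\inf_{(A,B)\in\mathcal C}\operatorname{tr}(GA+G'B)>\operatorname{tr}(GQ_1+G'P_1).\tag{8}$$

Since $\mathcal C$ is stable under adding positive semidefinite matrices, $G$ and $G'$ are positive semidefinite. Adding a small multiple of the identity to both does not decrease the left side of (8), and changes the right side by little. So we may take them positive definite. Diagonalizing $G^{-1/2}G'G^{-1/2}$ gives a basis $(f_j)$ of $E$ and numbers $t_j>0$ with

$$G=\sum_jf_jf_j^{\mathsf T},\qquad G'=\sum_jt_j^{-1}f_jf_j^{\mathsf T}.$$

Choose $g_j$ by (7) for the pair $(t_j,f_j)$, and define $T$ by $Tf_j=g_j$. The left side of (8) is then at most

$$\sum_jN_{2,t_j}(g_j)\le\sum_jN_{1,t_j}(f_j)=\operatorname{tr}(GQ_1+G'P_1).$$

This contradiction proves the claim.

Take increasing finite-dimensional subspaces $E_n$ with dense union and orthogonal projections $\Pi_n$. By the claim there are linear maps $T_n:E_n\to V_2$ with $L_2T_n=L_1$ and

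$$Q_2(T_nf)\le Q_1(f)+\|f\|_{V_1}^2/n,\qquad P_2(T_nf)\le P_1(f)+\|f\|_{V_1}^2/n.$$

The operators $T_n\Pi_n$ have norm at most $\sqrt3$, so a subsequence converges in the weak operator topology. Its limit satisfies (iii), because $L_2$ is weakly continuous and $Q_2,P_2$ are weakly lower semicontinuous.

Assume (iii). The rule $CK_1f=K_2Tf$ defines a contraction on the range of $K_1$, which extends to a contraction $C:H_1\to H_2$. With $W'$ an independent white noise on $H_2$, set

$$\widetilde Y(h)=Y_1(C^*h)+\sigma W'\big((I-CC^*)^{1/2}h\big).$$

This Gaussian process has mean $\langle K_2Tf,h\rangle$ and covariance $\sigma^2\langle h,h'\rangle$, which proves (iv).

Finally, a Markov kernel cannot increase Kullback–Leibler divergence. So (iv) gives $\|K_2Tf-K_2Tg\|\le\|K_1f-K_1g\|$ on $\mathcal F_1$, and (i) follows. □

Under (i), each procedure for the second problem therefore yields a procedure for the first, whose law at $f$ is that of the original at $Tf$. Minimax risks are thus ordered for every loss that depends on the action and on $Lf$. Two problems with the same moduli have the same minimax risks, the same minimax lengths of confidence intervals, and the same minimax errors in tests about $Lf$. The map in (iii) sends $M\mathcal F_1$ into $M\mathcal F_2$, so the transfer works for all radii at once.

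REMARK 1. For scalar $L$, the profile is the quadratic $K$-functional of $L$ in the dual couple of Hilbert spaces. For regular couples, the implication (ii)⇒(iii) is then the adjoint form of the theorem of Ameur (2003), whose proof constructs $T$ from the zeros of an associated polynomial; see also Ameur (2014). The randomization in (iii)⇒(iv) is the classical one for linear normal experiments [Hansen and Torgersen (1974)].

### 2.2. *Regular modulus and minimax risk*

From now on $L$ is scalar. For $q\ge1$, let

$$\rho_q(\Phi)=\inf_\delta\sup_{f\in\mathcal F}\big(E_f|\delta-Lf|^q\big)^{1/q},$$

computed at noise level 1 in any problem with profile $\Phi$. By Theorem 1 this is well defined and nondecreasing in $\Phi$. Clearly $\rho_q(c\Phi)=c^{1/2}\rho_q(\Phi)$. Let $Z$ denote a standard normal variable.

LEMMA 2. *Let two problems at noise level 1 have profiles $\Phi$ and $\Psi$, with $\Phi(t)\le\Psi(t)+\eta(1+t)$ for all $t>0$. For each estimator $\delta$ in the second problem there is an estimator in the first whose maximum $L_q$ error at radius $M$ exceeds that of $\delta$ by at most $(M+\|Z\|_q)\sqrt\eta$, for all $M>0$ and $q\ge1$.*

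PROOF. Enlarge the second problem, with parameter $g$, by real parameters $v$ and $z$. Use the form $Q(g)+z^2$, the extra observation $v+Z$ and the target $Lg+\sqrt\eta(v+z)$. The new profile is $\Psi(t)+\eta(t+1)$. The estimator $\delta+\sqrt\eta(v+Z)$ has error $(\delta-Lg)+\sqrt\eta(Z-z)$, and $|z|\le M$ at radius $M$. Apply Minkowski's inequality and Theorem 1. □

For $0<r<1$ define the *canonical problem* on functions on $(0,\infty)$ by taking $\sigma=1$, $Kf=f\in L_2(0,\infty)$, and

$$Q(f)=\int a^2f^2(a)\,da,\qquad Lf=\int\ell(a)f(a)\,da,\qquad\ell(a)=\Big(\frac{2\sin\pi r}{\pi}\Big)^{1/2}a^{1/2-r}.$$

Its profile is $\int\ell^2(a)(a^2+1/t)^{-1}da=t^r$. Since this is unbounded, $L$ is unbounded on $\mathcal F$. Put

$$\kappa_q(r)=\rho_q(t^r)^q,\qquad\kappa(r)=\kappa_2(r).$$

These constants are finite by Lemma 2 with $\Psi=0$, and positive by a two-point bound.

THEOREM 2. *Suppose that the modulus of $L$ over the ellipsoid $\mathcal F$ is regular with exponent $0<r<1$. Then for every $q\ge1$, as $\sigma\to0$,*

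$$\inf_\delta\sup_{f\in\mathcal F}E_f|\delta-Lf|^q=\kappa_q(r)\,R_A^\star(\sigma)^{q/2}(1+o(1)).\tag{9}$$

*In particular,*

$$R_N^\star(\sigma)=\tfrac14\kappa(r)\,r^r(1-r)^{1-r}\omega^2(2\sigma)(1+o(1)),\tag{10}$$

*and $0.8\le\kappa(r)<1$.*

PROOF. By (3) and (4), for every $t>0$,

$$\Phi_\sigma(t):=\Phi(\sigma^2t)/\Phi(\sigma^2)\to t^r.\tag{11}$$

By monotonicity the convergence is uniform on each interval $[a,b]\subset(0,\infty)$. For $t\le a$ we have $\Phi_\sigma(t)\le\Phi_\sigma(a)\to a^r$. For $t\ge b$ we have $\Phi_\sigma(t)/t\le\Phi_\sigma(b)/b\to b^{r-1}$. Letting $a\to0$ and $b\to\infty$ gives

$$\sup_{t>0}\frac{|\Phi_\sigma(t)-t^r|}{1+t}\to0.\tag{12}$$

Lemma 2, used in both directions, gives $\rho_q(\Phi_\sigma)\to\rho_q(t^r)$. By (6) this is (9), and (10) follows from (3). The bound $\kappa(r)\ge0.8$ follows from (2).

For strict inequality we perturb the linear estimator in the canonical problem, in the manner of Sacks and Strawderman (1982). Let $w=\ell/(1+a^2)$ and $f_*=w/Q(w)^{1/2}$. The estimator $Y(w)$ has error $W(w)-Q(w,f)$ and risk $P(w)+Q(w,f)^2$. This risk is at most 1 on $\mathcal F$. It is bounded away from 1 outside any neighborhood of $\{f_*,-f_*\}$ in the norm $Q^{1/2}$.

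Let $h=1_{[1,2]}$ and $\lambda=2\pi/\langle h,f_*\rangle$. Gaussian integration by parts gives

$$E_f\big[(Y(w)-Lf)\sin\lambda Y(h)\big]=e^{-\lambda^2/2}\big\{\lambda\langle h,w\rangle\cos\lambda\langle h,f\rangle-Q(w,f)\sin\lambda\langle h,f\rangle\big\}.$$

Since $|\langle h,f\rangle|\le Q(f)^{1/2}$, the right side is bounded on $\mathcal F$ and continuous in the norm $Q^{1/2}$. It is positive at $\pm f_*$. Hence $Y(w)-\eta\sin\lambda Y(h)$ has maximum risk less than 1 for small $\eta>0$. □

REMARK 2. The proof of (9) uses only (11). It therefore applies also when the problem changes with $\sigma$, provided that the normalized profiles converge to $t^r$.

### 2.3. *Finite-dimensional subproblems and ridge estimators*

Define $f_t\in V$ by

$$Lf=Q(f_t,f)+P(f_t,f)/t\qquad\text{for all }f\in V.\tag{13}$$

Then $Lf_t=N_t(f_t)=\Phi(t)$. The *ridge estimator* is $\hat L_t=Y(Kf_t)/t$. In finite dimensions it is $L$ applied to the minimizer of $\|Y-Kf\|^2+tQ(f)$. Its bias is $-Q(f_t,f)$, and $\hat L_{\sigma^2}$ is minimax among affine estimators [see Li (1982)].

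The line through $f_{\sigma^2}$ is a possibly degenerate bounded normal mean problem with affine risk $\Phi(\sigma^2)$. The factor 1.25 in (2) is the bound of Donoho, Liu and MacGibbon (1990) for that problem. Using several values of $t$ closes the gap.

THEOREM 3. *Consider any problem and any $\sigma>0$. Let $n\ge1$ be an integer, $k=2n^2+1$ and $t_j=\sigma^2e^{j/n}$ for $|j|\le n^2$. Let $R_-$ be the minimax mean squared error over $\mathcal F\cap\operatorname{span}\{f_{t_j}\}$. Let $R_+$ be the minimax mean squared error over all of $\mathcal F$ among functions of the $k$ ridge estimators $\hat L_{t_j}$. Then*

$$R_-\le R_N^\star(\sigma)\le R_+\le(1+15e^{-n/4})R_-.\tag{14}$$

The proof needs the fact that the values of the profile far from $t=1$ matter little. Write $\rho=\rho_2$.

LEMMA 3. *Let $\Phi,\Psi$ be profiles and $0<x<1/6$. If $\Phi(t)\le\Psi(t)+x^2\Phi(1)(1+t)$ for $x^4\le t\le x^{-4}$, then*

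$$(1-6x)^{1/2}\rho(\Phi)\le\rho(\Psi)+2x\,\Phi(1)^{1/2}.$$

PROOF. In (5) let $b=\mu[0,x^2)$ and $a=\mu(1-x^2,1]$, and let $\Phi_0$ be the integral over $[x^2,1-x^2]$. Put

$$\Phi_1(t)=\Phi_0(t)+\frac{at}{t+x^2},\qquad\Phi_2(t)=\Phi_1(t)+\frac{bt}{1+x^2t}.$$

Bounding the denominator $st+1-s$ on the three intervals gives

$$\Phi_2(t)\le\Phi(t)\le\frac{\Phi_0(t)+a+bt}{1-x^2},\qquad\Phi_2(t)\le x^{-2}\Phi(1)\min(1,t).\tag{15}$$

Outside $[x^4,x^{-4}]$ the last bound is at most $x^2\Phi(1)(1+t)$. So Lemma 2 gives $\rho(\Phi_2)\le\rho(\Psi)+2x\Phi(1)^{1/2}$. It remains to show that $\rho^2(\Phi_2)\ge(1-6x)\rho^2(\Phi)$, which we do in three steps.

The term $bt$ is the profile of an unrestricted normal mean, estimated without bias and with variance $b$. So (15) gives

$$(1-x^2)\rho^2(\Phi)\le b+\rho^2(\Phi_0+a).\tag{16}$$

Realize $\Phi_0+a$ by adding to a problem with profile $\Phi_0$ an unobserved parameter $z$, which contributes $z^2$ to $Q$ and $\sqrt a\,z$ to the target. An extra observation $N(xz,1)$ changes the profile to $\Phi_1$. For $|z|\le1$ the density of this observation is at least $\varphi(|y|+x)$, where $\varphi$ is the standard normal density. This lower bound has integral at least $1-x$. Replacing the observation by an independent draw from the normalized lower bound multiplies the risk of any estimator by at most $1/(1-x)$. Hence

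$$(1-x)\rho^2(\Phi_0+a)\le\rho^2(\Phi_1).\tag{17}$$

Realize $\Phi_2$ by adding a further parameter $v$, observed as $N(v,1)$, which contributes $x^2v^2$ to $Q$ and $\sqrt b\,v$ to the target. The ellipsoid contains the product of $\{v^2\le\pi/x\}$ with the ellipsoid of $\Phi_1$ at radius $(1-\pi x)^{1/2}$. By the van Trees inequality [see Gill and Levit (1995)], a normal mean in $[-\tau,\tau]$ has minimax risk at least $1-\pi^2/\tau^2$. So the first factor has risk at least $(1-\pi x)b$. By (6), the second factor has profile at least $(1-\pi x)\Phi_1$. Bayes risks add under product priors, so Lemma 1(c) gives

$$\rho^2(\Phi_2)\ge(1-\pi x)\big(b+\rho^2(\Phi_1)\big).\tag{18}$$

Combine (16)–(18), and note that $(1-\pi x)(1-x)(1-x^2)\ge1-6x$. □

PROOF OF THEOREM 3. Only the last inequality needs proof. Rescaling $K$, we may take $\sigma=1$. Let $\Phi_-$ be the profile of the subproblem. Then $\Phi_-\le\Phi$, with equality at each $t_j$, and $R_-=\rho^2(\Phi_-)$. Since $t_0=1$,

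$$R_+\le\Phi(1)\le1.25R_-.\tag{19}$$

Put $x=e^{-n/4}$. If $x\ge1/60$, then (19) proves (14). So assume $x<1/60$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{Kf_{t_j}\}$. Observing the ridge estimators amounts to replacing $K$ by $\Pi K$ and $H$ by the range of $\Pi$. For $t=t_j$, (13) and the Cauchy–Schwarz inequality give

$$(Lf)^2\le\Phi(t)\big(Q(f)+\|\Pi Kf\|^2/t\big).$$

Thus $L$ is continuous for the new seminorm. Passing to the quotient and completing gives a problem with a profile $\Phi_+\ge\Phi$, with equality at each $t_j$. Completion can only enlarge the ellipsoid, so $R_+\le\rho^2(\Phi_+)$.

The difference $D=\Phi_+-\Phi_-$ is nonnegative on $(0,\infty)$ and vanishes at each $t_j$, so these zeros are at least double. By (5), $D$ extends analytically to $\operatorname{Re}t>0$. In that half-plane,

$$|st+1-s|^2\ge s^2|t|^2+(1-s)^2\ge\tfrac12\min(1,|t|)^2.$$

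Hence $|\phi_s(t)|\le\sqrt2\,|1+t|$, and $|D(t)/(1+t)|\le2\sqrt2\,\Phi(1)$. Dividing by the Blaschke factors of the zeros and using the maximum principle, we obtain

$$D(t)\le2\sqrt2\,\Phi(1)(1+t)\prod_j\Big(\frac{t-t_j}{t+t_j}\Big)^2,\qquad t>0.$$

If $e^{-n}\le t\le e^n$, at least $n$ nodes satisfy $|\ln(t/t_j)|\le1$. Each of them contributes a factor at most $\tanh^2(1/2)<e^{-3/2}$, and the other factors are at most 1. So $D(t)\le x^2\Phi(1)(1+t)$ on $[x^4,x^{-4}]$. Lemma 3 and (19) now give

$$R_+\le\frac{(1+2\sqrt{1.25}\,x)^2}{1-6x}\,R_-\le(1+15x)R_-.\qquad\square$$

REMARK 3. The subproblem in Theorem 3 can be written down from the modulus alone. By (13), $Lf_t=\Phi(t)$ and

$$P(f_t,f_u)=tu\,\frac{\Phi(t)-\Phi(u)}{t-u},\qquad Q(f_t,f_u)=\frac{t\Phi(u)-u\Phi(t)}{t-u},\tag{20}$$

with limits taken when $t=u$. Setting $\Phi(t)=t^r$ gives explicit finite-dimensional problems whose minimax risks converge to $\kappa(r)$, uniformly in $r$. The use of geometrically spaced zeros goes back to Newman (1964).

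## 3. Examples and adaptation

We begin with three examples in which the profile can be calculated.

First let $f$ be a function on $\mathbb R^d$, let $K$ have Fourier multiplier $|\xi|^{-b}$ with $b\ge0$, and let $Q(f)=(2\pi)^{-d}\int|\xi|^{2\alpha}|\hat f|^2$. Take $Lf=\partial^\beta f(0)$, where $\alpha>|\beta|+d/2$. This problem is renormalizable in the sense of Donoho and Low (1992), and

$$\Phi(t)=\frac1{(2\pi)^d}\int\frac{\xi^{2\beta}\,d\xi}{|\xi|^{2\alpha}+|\xi|^{-2b}/t}=\Phi(1)\,t^r,\qquad r=\frac{\alpha-|\beta|-d/2}{\alpha+b}.$$

Hence $R_N^\star(\sigma)=\kappa(r)R_A^\star(\sigma)$ for every $\sigma$. The value $r=1/2$ arises for $f(0)$ on the line with $\alpha=1$, for $f'(0)$ on the line with $\alpha=3$, and for $f(0)$ in planar tomography ($b=1/2$) with $\alpha=5/2$. By Theorem 1, once $L$ is rescaled, any procedure for one of these problems transfers to the other two with no increase in maximum risk.

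Next let $f$ be a function on $[0,\infty)$, with $Lf=f(0)$, $Q(f)=\int(f')^2$ and $P(f)=\int f^2(y)y^{1/r-2}dy$, where $0<r<1$. The substitution $f(y)\mapsto c^{1/2}f(y/c)$ shows that $\Phi(t)=\Phi(1)t^r$. So every ellipsoidal problem with a pure power modulus of exponent in $(0,1)$ is equivalent to a boundary regression problem with one derivative.

For a rate that is not algebraic, consider the white noise model on $[-1/2,1/2]$ with $Lf=f(0)$. In terms of the Fourier coefficients $\theta_j$ of $f$, let

$$Q(f)=\sum_{j\ne0}a_j^2|\theta_j|^2,\qquad a_j=(2\pi|j|)^\alpha\ln^\gamma(e|j|),\qquad\alpha>1/2,\ \gamma\ge0.$$

Here $\Phi(t)=t+2\sum_{j\ge1}(a_j^2+1/t)^{-1}$. Comparing the sum with an integral evaluates $\Phi$ asymptotically and gives (11) with $r=1-1/(2\alpha)$. By Remark 2,

$$R_N^\star(\sigma)=\frac{\kappa(1-1/(2\alpha))}{2\alpha\sin(\pi/(2\alpha))}\,\sigma^{2-1/\alpha}\Big(\frac1\alpha\ln\frac1\sigma\Big)^{-\gamma/\alpha}(1+o(1)).$$

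We now turn to adaptation. Lepski (1990) and Brown and Low (1996) showed that adapting to unknown smoothness can cost a logarithmic factor, and Cai and Low (2005) gave a general theory of such costs at the level of rates. The classes $\mathcal F$ and $M\mathcal F$ have the same rate, so for them the question concerns only the exact constants. Let $R_N^\star(\sigma,M)$ be the minimax mean squared error over $M\mathcal F$.

THEOREM 4. *Suppose that the modulus of $L$ over the ellipsoid $\mathcal F$ is regular with exponent $r$.*

(a) *If $r=0$ or $r=1$, the ridge estimator $\hat L_{\sigma^2}$ is asymptotically minimax over $M\mathcal F$ for every fixed $M>0$.*

(b) *If $0<r<1$, then for every fixed $M>0$ with $M\ne1$ the limit*

$$A(r,M)=\lim_{\sigma\to0}\ \inf_\delta\ \max_{m\in\{1,M\}}\frac{\sup_{f\in m\mathcal F}R(\delta,f)}{R_N^\star(\sigma,m)}$$

*exists, depends only on $r$ and $M$, and is greater than 1.*

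### 3.1. *The cases $r=0$ and $r=1$*

PROOF OF THEOREM 4(a). Relation (11) still holds, locally uniformly. By concavity it implies $\Phi_\sigma'(1)\to r$. Put $t=\sigma^2$. By (20), $P(f_t)/t=t\Phi'(t)$. So the maximum risk of $\hat L_t$ over $M\mathcal F$ is

$$M^2Q(f_t)+P(f_t)/t=\big(M^2(1-r)+r+o(1)\big)\Phi(t)=\big(M^{2-2r}+o(1)\big)\Phi(t).$$

For the lower bound, the profile $1$ describes an unobserved number in $[-1,1]$, and the profile $t$ an unrestricted normal mean. Both have $\rho=1$. The profiles $M^2\Phi_\sigma(t/M^2)$ converge locally uniformly to $M^{2-2r}t^r$. Apply Lemma 3 with the limit in the role of $\Phi$, and then let $x\to0$. By (6), this gives $\liminf R_N^\star(\sigma,M)/\Phi(\sigma^2)\ge M^{2-2r}$. □

### 3.2. *The case $0<r<1$*

Here we have no formula for a minimax estimator, and we do not know that it is unique. The next lemma takes the place of uniqueness. Write $\|f\|_Q=Q(f)^{1/2}$ and $\kappa=\kappa(r)$.

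LEMMA 4. *In the canonical problem, let $\delta$ and $\delta'$ both be minimax over $\mathcal F$. Then there is one estimator whose maximum risk over $M\mathcal F$ is, for every $M>0$, at most the smaller of their two maximum risks.*

PROOF. Let $\mathcal B$ be the closed unit ball of $L_2(a^2da)$ with the weak topology. It is compact and metrizable, and it contains $\mathcal F$. The truncation $\Pi_jf=f1_{[1/j,j]}$ maps $\mathcal B$ into $\mathcal F$. For a prior $\nu$ on $\mathcal F$, let $B(\nu)$ be its Bayes risk.

We first find one prior on $\mathcal B$ whose truncations are asymptotically least favorable. Let $\nu$ be a finitely supported prior on $\mathcal F$. The Bayes rule for the image prior $\Pi_j\nu$ uses only the data on $[1/j,j]$, and these have the same law under $f$ and $\Pi_jf$. Add $Y(\ell1_{(0,1/j)})$ to this rule and use the sum to estimate $Lf$. Minkowski's inequality gives

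$$B(\nu)^{1/2}\le B(\Pi_j\nu)^{1/2}+e_j,\qquad e_j=\Big(\int_0^{1/j}\ell^2\Big)^{1/2}+\Big(\int_j^\infty\frac{\ell^2}{a^2}\Big)^{1/2}\to0.\tag{21}$$

By Lemma 1(c), there are such priors $\nu_n$ with $B(\nu_n)\to\kappa$. Passing to a subsequence, let them converge weakly to a probability measure $\nu_\infty$ on $\mathcal B$.

In computing a Bayes risk it is enough to use bounded continuous functions of finitely many variables $Y(h)$, since these are dense in $L_2$ of the marginal law. For such an estimator $\psi$, the map $f\mapsto R(\psi,\Pi_jf)$ is bounded and continuous on $\mathcal B$. Thus $\nu\mapsto B(\Pi_j\nu)$ is an infimum of continuous functions, and is upper semicontinuous. By (21),

$$B(\Pi_j\nu_\infty)^{1/2}\ge\kappa^{1/2}-e_j.$$

Next let $\Delta(f)=E_f(\delta-\delta')^2$. The estimator $(\delta+\delta')/2$ has risk at most $\kappa-\Delta(f)/4$ on $\mathcal F$. Therefore

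$$\int\Delta(\Pi_jf)\,\nu_\infty(df)\le4\big(\kappa-B(\Pi_j\nu_\infty)\big)\to0.$$

By Fatou's lemma there is $f\in\mathcal B$ such that $\Delta(\Pi_jf)\to0$ along a subsequence. Fix this $f$ and this subsequence.

Finally, fix $i$, and for $j>i$ put $g_j=\Pi_jf-\Pi_if$. Then $\|g_j\|_Q\le\eta_i:=\|f-\Pi_if\|_Q$. Define

$$\delta_j(Y)=\delta(Y+g_j)-Lg_j,\qquad\delta_j'(Y)=\delta'(Y+g_j)-Lg_j.$$

We have $R(\delta_j,h)=R(\delta,h+g_j)$, and likewise for $\delta'$. Both sequences are bounded in $L_2(\mathbb P_{\Pi_if})$, and their squared distance in this space is $\Delta(\Pi_jf)\to0$. So they have a common weak limit $\bar\delta_i$ along a further subsequence. By Lemma 1(a), for every $M$,

$$R(\bar\delta_i,h)\le\min\Big\{\sup_{M\mathcal F}R(\delta,\cdot),\ \sup_{M\mathcal F}R(\delta',\cdot)\Big\}\qquad\text{if }\|h\|_Q\le M-\eta_i.$$

In particular $R(\bar\delta_i,0)\le\kappa$. Since $\eta_i\to0$, a weak subsequential limit of the $\bar\delta_i$ in $L_2(\mathbb P_0)$ satisfies the same bound whenever $\|h\|_Q<M$. Lemma 1(b) extends it to $\|h\|_Q=M$. □

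PROOF OF THEOREM 4(b). By (12) and Lemma 2, used in both directions, the limit exists and equals the corresponding infimum in the canonical problem. It is at least 1. Suppose that it equals 1. By Lemma 1(a), some estimator in the canonical problem is then exactly minimax at both radii $1$ and $M$.

The dilation $(U_cf)(a)=c^{1/2}f(ca)$ is unitary on $L_2(0,\infty)$, and

$$\|U_cf\|_Q=c^{-1}\|f\|_Q,\qquad LU_cf=c^{r-1}Lf.$$

So the estimator $c^{1-r}\delta(U_cY)$ has risk $c^{2-2r}R(\delta,U_cf)$ at $f$. It follows that the minimax risk at radius $m$ is $\kappa m^{2-2r}$, and that this estimator is minimax at radius $cm$ whenever $\delta$ is minimax at radius $m$. We may therefore assume $M<1$. There is also an estimator $\delta'$ that is minimax at radii $1/M$ and $1$.

Suppose that some $\delta$ is minimax at all the radii $1,M,\dots,M^j$, as holds for $j=1$. Lemma 4, applied to $\delta$ and $\delta'$, gives an estimator that is minimax at $1/M,1,\dots,M^j$. Dilating it with $c=M$ gives one that is minimax at $1,M,\dots,M^{j+1}$.

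By induction, for every $j$ there is an estimator with maximum risk $\kappa$ over $\mathcal F$ and risk at most $\kappa M^{2j(1-r)}$ at $f=0$. By Lemma 1(a), a weak limit has maximum risk at most $\kappa$ over $\mathcal F$ and zero risk at $0$. It vanishes almost surely under $\mathbb P_0$, and hence under every $\mathbb P_f$. Thus $(Lf)^2\le\kappa$ on $\mathcal F$. This is a contradiction, because $L$ is unbounded on $\mathcal F$. □
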